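# Marginal Expected Shortfall Inference for Time Series without Anti-Clustering Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the marginal expected shortfall $\mathbb E(X_h\mid Y_0>U_Y(1/p))$ at extreme levels, for a strictly stationary and strongly mixing series. We assume that the high quantiles of $X$ and the risk measure follow power laws with a common exponent $\gamma<1/2$, up to polynomial remainders, and that the lower tail of $X$ is no heavier than the upper one. The number $k\approx n^a$ of order statistics is such that the bias is negligible. We prove that the usual Weissman-type estimator, studentized by block sums, is asymptotically normal whenever the mixing coefficients are $O(j^{-b})$ with $b$ above an explicit value $b^*(a,\gamma)$. No anti-clustering condition and no joint tail limit across time is needed. The convergence is uniform over the model, and this uniform statement is false for every $b<b^*(a,\gamma)$. We also exhibit a geometrically $\beta$-mixing series for which the existing multiplier block bootstrap has coverage tending to zero along a subsequence. Resampling the exceedance frequency as well makes the bootstrap valid throughout our model. Parallel results hold for extreme quantiles and, when mixing is faster than every power, for the Hill estimator at all but a vanishing fraction of the values of $k$.

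**Keywords:** anti-clustering, bootstrap, extreme quantile, marginal expected shortfall, strong mixing, tail array sum.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a strictly stationary time series, with marginal distribution functions $F_X,F_Y$ and tail quantile functions $U_X,U_Y$. For a fixed integer $h\ge0$, the marginal expected shortfall (MES) at lag $h$ is

$$\theta_p=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big).\tag{1}$$

We want confidence intervals for $\theta_p$ when $X$ has extreme value index $\gamma>0$ and $p$ may be smaller than $1/n$, where $n$ is the sample size.

The MES is due to Acharya et al. (2017). Cai et al. (2015) estimated it at extreme levels from independent data, by the extrapolation device of Weissman (1978). Davison et al. (2023) treated $\beta$-mixing series with $h=0$. Goegebeur, Guillou and Qin (2025), referred to below as GGQ, treated positive lags and obtained confidence intervals from the multiplier block bootstrap of Drees (2015).

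Besides mixing, GGQ impose two conditions on the serial dependence. Their Assumption $(\tilde{\mathcal R})$ asks that the joint tails at any two time points have a limit. Their Condition (B) is an anti-clustering condition: it keeps clusters of extremes from growing with the level. They point out that (B) cannot be deduced from geometric mixing and has to be verified for each model. A user who does not know the model is therefore left without a guarantee.

Conditions of these two kinds are standard in the field; see Hsing (1991), Drees (2003) and Drees and Rootzén (2010). Kulik et al. (2019) derive anti-clustering for jointly regularly varying functions of Markov chains, from a drift function matched to the tails. They also give a chain with extremal index zero whose tail empirical process is Gaussian at a nonstandard rate. Limit theorems normalized by the true variance are available too, as in Rootzén et al. (1998), Hill (2010) and, for $m$-dependent arrays, Janson (2021). To apply such a theorem, however, one needs control of that variance from below.

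This is the main obstacle. The influence function of a tail estimator changes sign, so its values can cancel within a long cluster. For the Hill estimator the variance can indeed collapse (Theorem 4.2), and the usual proofs derive the limit of the MES estimator from that of the Hill estimator.

Our starting point is that a risk measure behaves better than the index. Multiplying the frequency of all extreme events by $\lambda$ leaves $\gamma$ unchanged, but multiplies $\theta_p$ by $\lambda^\gamma$. The uncentered influence function of the MES estimator therefore has a nonzero mean. We show that a tail sum with nonzero mean always inherits the randomness of the number of clusters, whatever happens inside them (Theorem 2.1).

Under the marginal assumptions of Section 3, with $\gamma<1/2$ and $k\approx n^a$, this leads to valid studentized and bootstrap inference for every series whose strong mixing coefficients are $O(j^{-b})$, provided that

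$$b>\frac1{1-2\gamma}\qquad\text{and}\qquad\frac a{1-a}>\frac1b+\frac2{b(1-2\gamma)-1}.\tag{2}$$

Geometric mixing is thus always enough. The boundary in (2) is sharp for uniform validity. The bootstrap of GGQ has to be modified, since it omits precisely the term that carries the nonzero mean.

Section 2 contains the variance bound and a central limit theorem for tail array sums. Section 3 applies them to the MES, to extreme quantiles and to the extreme value index. Section 4 gives two counterexamples. The proofs are in Section 5.

## 2 Tail array sums

For a strictly stationary sequence, let $\alpha(j)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by the times $t\le0$ and $B$ determined by the times $t\ge j$.

**Assumption $(\mathcal M_b)$** *We have $\alpha(j)\le C_0j^{-b}$ for all $j\ge1$.*

Throughout, the law of the series may depend on $n$, as long as the constants in the assumptions do not. Our limit theorems are therefore uniform over the corresponding classes.

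Let $\psi=(\psi_t)$ be a real stationary sequence satisfying $(\mathcal M_b)$ and

$$\mathbb P(\psi_0\ne0)\le v,\qquad \mathbb P(|\psi_0|>\Lambda x)\le v\,x^{-1/g}\quad(x\ge1),\tag{3}$$

where $0<v\le1$, $\Lambda\ge1$, $g>0$ and

$$\kappa:=1-2g-1/b>0.$$

For jointly stationary sequences we write $\langle f,f'\rangle=\sum_{j\in\mathbb Z}\operatorname{Cov}(f_0,f'_j)$.

**Theorem 2.1** *Under $(\mathcal M_b)$ and (3) with $\kappa>0$, there is a constant $C=C(C_0,b,g)$ such that*

$$\langle\psi,\psi\rangle^{1/2}\ \ge\ \frac{|\mathbb E\psi_0|}{\sqrt v}-C\Lambda\,v^{1-1/(2b)}.$$

If $|\mathbb E\psi_0|$ is of order $v$, the first term is of order $\sqrt v$. The second involves a higher power of $v$, because $b>1$. Independent indicators attain the first term asymptotically. No restriction is placed on the sign of $\psi$.

Now let $k=nv$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $r$, the last one possibly shorter, and put

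$$S_j(f)=\sum_{t\in I_j}(f_t-\mathbb Ef_0),\qquad S(f)=\sum_jS_j(f),\qquad\sigma^2(f)=n\langle f,f\rangle.$$

When $k=n^{a+o(1)}$, we take

$$r=\lfloor n^c\rfloor,\qquad\max\Big\{\frac1{b+1},\ \frac{2(1-a)}b,\ \frac{(1-a)(1-2g)}{b\kappa}\Big\}<c<1.\tag{4}$$

**Theorem 2.2** *Assume $(\mathcal M_b)$, (3) and (4), with $\kappa>0$, $\Lambda=n^{o(1)}$, $k=n^{a+o(1)}$, $0<a<1$ and*

$$\frac a{1-a}>\frac{2-2g}{b\kappa}.\tag{5}$$

*There is $\varepsilon=\varepsilon(a,b,c,g)>0$ such that, if $\sigma^2:=\sigma^2(\psi)\ge kn^{-\varepsilon}$ for large $n$, then*

$$\frac{S(\psi)}\sigma\rightsquigarrow\mathcal N(0,1),\qquad\frac{\sum_jS_j(\psi)^2}{\sigma^2}\xrightarrow{\mathbb P}1,\qquad\frac{\max_j|S_j(\psi)|}\sigma\xrightarrow{\mathbb P}0.$$

*The condition on $\sigma^2$ holds automatically if $\liminf|\mathbb E\psi_0|/v>0$.*

## 3 Inference under extrapolation

### 3.1 Marginal expected shortfall

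Write $q(s)=U_X(1/s)$. The next two assumptions concern only the law of the pair $(X_h,Y_0)$. The constants $\gamma,\rho,C_0>0$ and $p_0\in(0,1)$ are fixed.

**Assumption $(\mathcal D_X)$** *$F_X$ is continuous at every $x\ge q(p_0)$ and, for some $A_X>0$,*
$$|\log\{q(s)s^\gamma/A_X\}|\le C_0s^\rho,\qquad0<s\le p_0.$$

**Assumption $(\mathcal D_\theta)$** *$F_Y$ is continuous at every $y\ge U_Y(1/p_0)$ and, for some $A_\theta>0$,*
$$|\log\{\theta_ss^\gamma/A_\theta\}|\le C_0s^\rho\quad(0<s\le p_0),\qquad\mathbb P(|X_0|>A_\theta x)\le C_0x^{-1/\gamma}\quad(x>0).$$

These say that Weissman's extrapolation is accurate up to a polynomial remainder. Like the assumptions of GGQ, they exclude asymptotic independence of $X_h$ and $Y_0$. They allow the two tails of $X$ to be equally heavy.

For nonnegative series they follow from the Hall-type model and Assumption $(\mathcal S)$ of GGQ. Indeed, in the notation of that paper,
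$$\theta_s/q(s)=\int_0^\infty R_{1/s}\big(\bar F_X(zq(s))/s,1\big)\,dz.$$
Replacing $R_{1/s}$ by $R$ costs $O(s^{-\tau})$. Since $R(x,1)\le1$ and $|R(x',1)-R(x,1)|\le|x'/x-1|R(x,1)$, replacing the first argument by $z^{-1/\gamma}$ costs $O(q(s)^{-\beta})$ for any $\beta<\min(\beta_X,1)$. So every $\rho<\min(-\tau,\gamma\beta_X,\gamma)$ is admissible, and the exponents $a$ allowed by GGQ satisfy our bias condition $a<2\rho/(1+2\rho)$ for one such $\rho$.

Let $X_{(n-k)}$ and $Y_{(n-k)}$ be the $(k+1)$th largest observations at times $1,\dots,n$. Let $N_X$ and $N_Y$ be the numbers of observations strictly above them. With $\log^+x=\log\max(x,1)$, define

$$\hat\gamma=\frac1{N_X}\sum_{t=1}^n\log^+\frac{X_t}{X_{(n-k)}},\qquad\bar\theta=\frac1{N_Y}\sum_{t=1}^nX_{t+h}\mathbb 1_{\{Y_t>Y_{(n-k)}\}},\qquad\hat\theta_p=\Big(\frac{N_Y}{np}\Big)^{\hat\gamma}\bar\theta.$$

Without ties, $N_X=N_Y=k$. Then $\hat\gamma$ is the estimator of Hill (1975) and $\hat\theta_p$ is that of GGQ. We studentize with

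$$\hat\psi_t=\log\frac{N_Y}{np}\Big(\log^+\frac{X_t}{X_{(n-k)}}-\hat\gamma\Big)\frac{\mathbb 1_{\{X_t>X_{(n-k)}\}}}{N_X}+\Big(\frac{X_{t+h}}{\bar\theta}-1+\hat\gamma\Big)\frac{\mathbb 1_{\{Y_t>Y_{(n-k)}\}}}{N_Y}$$

and

$$\widehat{\rm se}^{\,2}=\sum_j\Big(\sum_{t\in I_j}\hat\psi_t-\frac{|I_j|}n\sum_{t=1}^n\hat\psi_t\Big)^2.\tag{6}$$

For the bootstrap, let $(\xi_j)$ be i.i.d. and independent of the data, with a fixed law of mean 0 and variance 1. Give time $t\in I_j$ the weight $1+\xi_j$ and keep the two thresholds fixed. Let $n^*,N_X^*,N_Y^*$ be the weighted counts, and let $\hat\gamma^*,\bar\theta^*$ be the weighted averages. We distinguish

$$\hat\theta^*_p=\Big(\frac{N_Y^*}{n^*p}\Big)^{\hat\gamma^*}\bar\theta^*\qquad\text{and}\qquad\hat\theta_p^\circ=\Big(\frac{N_Y}{np}\Big)^{\hat\gamma^*}\bar\theta^*.$$

The second is the bootstrap of GGQ, and the first is our proposal. Expressions that are undefined on events of vanishing probability may be given arbitrary values there. We write $\mathbb P_\xi$ for probability given the data and $\Phi$ for the standard normal distribution function.

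On $b>1/(1-2\gamma)$, the right-hand side of the second inequality in (2) decreases from $\infty$ to 0. Hence (2) is equivalent to $b>b^*(a,\gamma)$, where $b^*(a,\gamma)$ is the unique point of equality. For example, $b^*(1/2,0)=2+\sqrt3$.

**Theorem 3.1** *Assume $(\mathcal D_X)$ and $(\mathcal D_\theta)$ with $\gamma<1/2$. Let $k=n^{a+o(1)}$ with $0<a<2\rho/(1+2\rho)$, and assume $(\mathcal M_b)$ for some $b>b^*(a,\gamma)$. Let $r$ satisfy (4) with $g=\gamma$, and let $p\le k/n$ with $\log(1/p)=n^{o(1)}$. Then*

$$\frac{\log(\hat\theta_p/\theta_p)}{\widehat{\rm se}}\rightsquigarrow\mathcal N(0,1),\qquad\sup_{x\in\mathbb R}\Big|\mathbb P_\xi\Big(\frac{\log(\hat\theta^*_p/\hat\theta_p)}{\widehat{\rm se}}\le x\Big)-\Phi(x)\Big|\xrightarrow{\mathbb P}0.$$

*Moreover, $k\,\widehat{\rm se}/\sigma_n\to1$ in probability for a deterministic sequence satisfying*

$$\frac{\gamma^2}2+o(1)\ \le\ \frac{\sigma_n^2}k\ \le\ C\Big(1+\log\frac k{np}\Big)^2\Big(\frac nk\Big)^{1/b}.$$

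Under (2), every $c\in[2a/3,1)$ satisfies (4), so $b$ need not be known. Under geometric mixing, every $c\in(0,1)$ is allowed and only the bias restricts $a$. The ratio $k/(np)$ need not tend to infinity.

Let $q_l$ and $q_u$ be lower and upper conditional quantiles of $\hat\theta_p^*$, at fixed levels. By the theorem, the interval

$$\big[\hat\theta_p^{\,2}/q_u,\ \hat\theta_p^{\,2}/q_l\big]\tag{7}$$

has asymptotically the nominal coverage. So does the interval with endpoints $\hat\theta_p\exp(\pm z\,\widehat{\rm se})$, where $z$ is a normal quantile.

### 3.2 Extreme quantiles and the extreme value index

The same argument removes the anti-clustering condition from inference based on Weissman's quantile estimator. Let

$$\hat q_p=X_{(n-k)}\Big(\frac{N_X}{np}\Big)^{\hat\gamma},\qquad\hat q^*_p=X_{(n-k)}\Big(\frac{N_X^*}{n^*p}\Big)^{\hat\gamma^*}.$$

Define $\widehat{\rm se}_q$ by (6) with

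$$\hat\psi_t=\Big\{\log\frac{N_X}{np}\Big(\log^+\frac{X_t}{X_{(n-k)}}-\hat\gamma\Big)+\hat\gamma\Big\}\frac{\mathbb 1_{\{X_t>X_{(n-k)}\}}}{N_X}.$$

**Theorem 3.2** *Assume $(\mathcal D_X)$ with any $\gamma>0$, and let $k$ and $p$ be as in Theorem 3.1. Assume $(\mathcal M_b)$ with $b>b^*(a,0)$, and let $r$ satisfy (4) with $g=0$. Then the two normal approximations of Theorem 3.1 hold with $(\theta_p,\hat\theta_p,\hat\theta_p^*,\widehat{\rm se})$ replaced by $(q(p),\hat q_p,\hat q_p^*,\widehat{\rm se}_q)$.*

The influence function of $\hat\gamma$ has mean zero, so Theorem 2.1 does not bound its variance. It does apply to the difference between two nearby thresholds, and this shows that the variance can be very small only for rare values of $k$. Define $\widehat{\rm se}_\gamma$ by (6) with

$$\hat\psi_t=N_X^{-1}\{\log^+(X_t/X_{(n-k)})-\hat\gamma\}\mathbb 1_{\{X_t>X_{(n-k)}\}}.$$

**Theorem 3.3** *Assume $(\mathcal D_X)$ with any $\gamma>0$, and $(\mathcal M_b)$ for every $b$. Let $K=\lfloor n^a\rfloor$ with $0<a<2\rho/(1+2\rho)$, and $r=\lfloor n^c\rfloor$ with $0<c<1$. There are $\varepsilon>0$ and nonrandom sets $\mathcal K_n$, containing all but $O(Kn^{-\varepsilon})$ of the integers in $[K,2K]$, such that*
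$$(\hat\gamma-\gamma)/\widehat{\rm se}_\gamma\rightsquigarrow\mathcal N(0,1)$$
*along every sequence $k\in\mathcal K_n$.*

The sets $\mathcal K_n$ depend on the law of the series.

## 4 Two counterexamples

The first example shows that $b^*(a,\gamma)$ is the exact boundary for uniform asymptotic normality of $\hat\theta_p$. We leave the case $b=b^*(a,\gamma)$ open.

**Theorem 4.1** *Let $0<\gamma<1/2$, $0<a<1$, $k=\lfloor n^a\rfloor$, $p=1/n$ and $0<b<b^*(a,\gamma)$. There are stationary series, one for each $n$ and without ties, for which*
$$\mathbb P(\hat\theta_p>\theta_p)\longrightarrow3/4.$$
*They satisfy $(\mathcal D_X)$ and $(\mathcal D_\theta)$ with zero remainders, and $(\mathcal M_b)$ even for the $\beta$-mixing coefficients, all with constants free of $n$.*

Thus no positive normalization, random or not, makes the estimation error asymptotically standard normal. The failure comes from the randomness of the threshold $Y_{(n-k)}$, which explains why (2) is stronger than (5).

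The second example uses a single series. It shows that the modification of the bootstrap is necessary.

**Theorem 4.2** *Let $0<\gamma<1/2$, $a,c\in(0,1)$, $k=\lfloor n^a\rfloor$, $r=\lfloor n^c\rfloor$ and $p=1/n$. There is a stationary, geometrically $\beta$-mixing series $(Y_t)$ without ties, such that $\mathbb P(Y_0>x)=x^{-1/\gamma}$ for $x\ge1$ and $\mathbb P(Y_j>x\mid Y_0>x)\to0$ as $x\to\infty$ for each $j\ge1$, with the following property. If $X_{t+h}=Y_t$, then along a subsequence of sample sizes:*

*(i) $\sqrt k(\hat\gamma-\gamma)\to0$ in probability;*

*(ii) the interval (7), computed from $\hat\theta_p^\circ$ instead of $\hat\theta^*_p$, has coverage tending to 0.*

At each fixed lag, this series has the same joint tail limits as an independent one. It satisfies $(\tilde{\mathcal R})$ and $(\mathcal S)$ of GGQ, and also their mixing Condition (A) when $c<\min(a/2,1-a)$. So Condition (B) cannot be dropped from their bootstrap theorem, whereas Theorem 3.1 applies. A related contrast between the Hill estimator and exceedance counts was found under long memory by Kulik and Soulier (2011).

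## 5 Proofs

We write $\lesssim$ for inequality up to a constant depending only on the fixed parameters. Put

$$d=v^{-1/b},\qquad\Gamma(f)=n\sum_{j\in\mathbb Z}|\operatorname{Cov}(f_0,f_j)|,\qquad|f|_n^2=S(f)^2+\sum_jS_j(f)^2.$$

Then $|\cdot|_n$ is a random Hilbert seminorm and $\mathbb E|f|_n^2\le2\Gamma(f)$.

We use Rio's covariance inequality (Rio, 2017, Theorem 1.1). If $Q_\zeta$ is the generalized inverse of $x\mapsto\mathbb P(|\zeta|>x)$, and $\alpha$ is the strong mixing coefficient between $\zeta$ and $\zeta'$, then

$$|\operatorname{Cov}(\zeta,\zeta')|\le4\int_0^\alpha Q_\zeta(x)Q_{\zeta'}(x)\,dx.\tag{8}$$

Under (3), $Q_{\psi_0}(x)\le\Lambda(v/x)^g\mathbb 1_{\{x<v\}}$. Under $(\mathcal M_b)$, the number of $j\ge0$ with $\alpha(j)>x$ is $\lesssim x^{-1/b}$ for $0<x\le1$.

### 5.1 Two lemmas

**Lemma 5.1** *Let $f$ satisfy $(\mathcal M_b)$ and (3). If $\mathbb P(f_0\ne0)\le\eta v$ with $\eta\le1$, then $\Gamma(f)\lesssim\Lambda^2kd\eta^\kappa$. For $0<\lambda<\min(1,b\kappa)$ and any integers $1\le m\le r$,*

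$$\big|\operatorname{Var}(f_1+\dots+f_m)-m\langle f,f\rangle\big|\lesssim rv\,\Lambda^2d^{1+\lambda}r^{-\lambda}.\tag{9}$$

**Proof.** Summing (8) over the lags gives
$$\Gamma(f)\lesssim n\Lambda^2\int_0^{\eta v}x^{-1/b}(v/x)^{2g}\,dx\lesssim\Lambda^2kd\eta^\kappa.$$
Also by (8), $c_j:=|\operatorname{Cov}(f_0,f_j)|\lesssim\Lambda^2v\min\{1,(d/j)^{1+b\kappa}\}$. The left-hand side of (9) is at most $2\sum_{j\ge1}\min(j,r)c_j\le2r^{1-\lambda}\sum_{j\ge1}j^\lambda c_j$, and (9) follows. $\square$

The next lemma uses the random sign argument that Rio (2017, Chapter 7) applies to the empirical distribution function.

**Lemma 5.2** *Let $(H_t,W_t)$ be stationary and satisfy $(\mathcal M_b)$, and let $H_0$ satisfy the second inequality in (3). Let $J$ be an interval of length at most $v$, on which the law of $W_0$ is Lebesgue measure. Let $\Gamma_*$ be the supremum of $\Gamma(f)$ over all $f_t=f(H_t,W_t)$ with $|f_t|\le|H_t|\mathbb 1_{\{W_t\in J\}}$. Then, with the supremum taken over intervals,*

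$$\sup_{J'\subset J}\big|H\mathbb 1_{\{W\in J'\}}\big|_n=O_{\mathbb P}\big(\Gamma_*^{1/2}\log n+\Lambda\big).$$

**Proof.** Partition $J$ dyadically at the levels $0,\dots,\lceil2\log_2n\rceil$. At a given level, attach independent random signs $\epsilon_A$ to the cells $A$. Then

$$\sum_A\mathbb E\big|H\mathbb 1_{\{W\in A\}}\big|_n^2=\mathbb E\Big|H\sum_A\epsilon_A\mathbb 1_{\{W\in A\}}\Big|_n^2\le2\Gamma_*.$$

So the maximum over the cells of one level has $L^2$ norm at most $(2\Gamma_*)^{1/2}$. The same holds with $|H|$ in place of $H$.

Each $J'$ is a disjoint union of at most two cells per level and of parts of at most two finest cells. If $A'$ is part of a finest cell $A$ and $f=|H|\mathbb 1_{\{W\in A\}}$, then

$$\big|H\mathbb 1_{\{W\in A'\}}\big|_n\le2\sum_{t\le n}(f_t+\mathbb Ef_0)\le2|f|_n+4n\mathbb Ef_0.$$

Finally, $n\mathbb Ef_0\le n\Lambda\int_0^{n^{-2}}x^{-g}dx\le2\Lambda$. Summing over the levels proves the lemma. $\square$

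### 5.2 Proof of Theorem 2.1

We compare $\psi$ with a sequence that records the presence of a cluster but ignores its size. Let
$$\eta=(vd)^{1/2}\le1,\qquad\ell=\lceil(d/v)^{1/2}\rceil,\qquad D=\lceil d\rceil,$$
so that $\ell v\le2\eta$ and $D/\ell\le2\eta$. Let $\chi_t$ be the indicator that $\psi_s\ne0$ for some $s\in(t,t+\ell]$.

For $1\le t\le\ell$ we have $\psi_t\chi_0=\psi_t$, and so $\operatorname{Cov}(\psi_t,\chi_0)=\mathbb E\psi_0\,(1-\mathbb E\chi_0)$. By (8), the sum of $|\operatorname{Cov}(\psi_t,\chi_0)|$ over all other $t$ is
$$\lesssim\Lambda\int_0^vx^{-1/b}(v/x)^g\,dx\lesssim\Lambda vd.$$
Since $\mathbb E\chi_0\le\ell v$ and $|\mathbb E\psi_0|\le2\Lambda v$, we obtain

$$\langle\psi,\chi\rangle=\ell\{\mathbb E\psi_0+O(\Lambda v\eta)\}.\tag{10}$$

Next let $0\le t\le\ell+D$, and let $\chi'$ indicate that $\psi_s\ne0$ for some $s\in(0,t-D]$. Then $\chi'\le\chi_0$ and $\mathbb E(\chi_0-\chi')\le(\ell+D-t)v$. Hence
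$$\operatorname{Cov}(\chi_0,\chi_t)\le(\ell+D-t)v+\alpha(D).$$
For $t>\ell+D$, the covariance is at most $\alpha(t-\ell)$. As $\alpha(D)\lesssim v$ and $\sum_{j>D}\alpha(j)\lesssim vd$,

$$\langle\chi,\chi\rangle\le(\ell+D)^2v+O(\ell v+vd)=\ell^2v\{1+O(\eta)\}.\tag{11}$$

The form $\langle\cdot,\cdot\rangle$ is a limit of covariances of normalized sums, so it satisfies the Cauchy–Schwarz inequality. From (10) and (11),
$$\langle\psi,\psi\rangle^{1/2}\ge|\mathbb E\psi_0|/\sqrt v-C\Lambda\sqrt v\,\eta,$$
and $\sqrt v\,\eta=v^{1-1/(2b)}$. $\square$

### 5.3 Proof of Theorem 2.2

The last assertion follows from Theorem 2.1. We prove the others in four steps.

**Truncation.** Let $\tau=n^{1/(b+1)}$ and $B=\Lambda(k/\tau)^g$. Condition (5) is equivalent to $(1-g)/(b+1)<a(1/2-g)$. Thus $\tau\le k$ and $B\tau\le\sqrt k\,n^{-\varepsilon}$ for small $\varepsilon>0$ and large $n$. By (4) we can choose $\lambda$ in (9), and then decrease $\varepsilon$, so that the right-hand side of (9) is $O(rvn^{-2\varepsilon})$. If $\sigma^2\ge kn^{-\varepsilon}$, it follows that $B\tau=o(\sigma)$ and that the error in (9) is $o(r\sigma^2/n)$.

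The sequence $\psi''=\psi\mathbb 1_{\{|\psi|>B\}}$ is nonzero with probability at most $\tau/n$. Lemma 5.1 gives
$$\Gamma(\psi'')\lesssim\Lambda^2kd(\tau/k)^\kappa=(B\tau)^2=o(\sigma^2).$$
We may therefore discard $\psi''$. Let $P_m$ be the centered partial sums of $\psi-\psi''$. Their summands are bounded by $2B$, and

$$\operatorname{Var}P_r\sim r\sigma^2/n,\qquad M:=\max_{m\le r}\operatorname{Var}P_m\lesssim r\sigma^2/n.\tag{12}$$

**The Lindeberg condition.** We need a tail bound in terms of $M$, since the sum of the absolute covariances can be much larger. We adapt the stopping arguments of Ottaviani and Hoffmann-Jørgensen.

Let $x\ge2B$ and $\ell=\lfloor x/(2B)\rfloor$. Any sum of at most $\ell$ terms is then bounded by $x$. For $1\le j\le r/\ell$, let $A_j$ be the event that $j$ is the first index with $|P_{j\ell}|>3x$, and let $A=\bigcup_jA_j$. Let $T_j$ be the sum of the terms with indices in $((j+1)\ell,r]$. By mixing and Chebyshev's inequality,

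$$\pi:=\sum_j\mathbb P(A_j,\ |T_j|>x)\le\mathbb P(A)M/x^2+(r/\ell)\alpha(\ell).$$

On $A_j$ we have $3x<|P_{j\ell}|\le4x$ and $|P_r-P_{j\ell}-T_j|\le x$. Also, $|P_r|>6x$ implies $A$. Therefore
$$\mathbb P(|P_r|>6x)\le\pi,\qquad\mathbb P(A)\le\mathbb P(|P_r|>x)+\pi\le M/x^2+\pi.$$
If $M/x^2\le1/2$, solving for $\pi$ gives

$$\mathbb P(|P_r|>6x)\lesssim M^2/x^4+r(B/x)^{b+1}.$$

This bound is trivial if $M/x^2>1/2$. Integrating it and using (12), we get for each fixed $\eta>0$

$$\frac n{r\sigma^2}\mathbb E\big[P_r^2\mathbb 1_{\{|P_r|>\eta\sigma\}}\big]\lesssim\frac r{n\eta^2}+\eta^{1-b}\Big(\frac{B\tau}\sigma\Big)^{b+1}\longrightarrow0.\tag{13}$$

Both (12) and (13) remain valid for any larger block length that is $o(n)$.

**Asymptotic normality.** Take $m=\lceil\log n\rceil$ blocks of length $\lfloor n/m\rfloor-m$, separated by gaps of length $m$. The omitted terms add up to $O(Bm^2)=o(\sigma)$. By (8), the characteristic function of the sum over these blocks differs by $O(m\alpha(m))=o(1)$ from that for independent blocks. The Lindeberg–Feller theorem, with (12) and (13), gives the first assertion.

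**Block sums.** Return to $r=\lfloor n^c\rfloor$. The incomplete block is negligible by (12), and (13) gives the assertion on the maximum. For the complete blocks of the truncated sequence, let $G_j=\min(S_j^2/\sigma^2,\eta^2)$. By (12) and (13),
$$\mathbb E\sum_j(S_j^2/\sigma^2-G_j)\to0,\qquad\mathbb E\sum_jG_j\to1.$$
Furthermore, because $r\ge\tau$,
$$\operatorname{Var}\sum_jG_j\lesssim\sum_j\mathbb EG_j^2+\eta^4\frac nr\sum_{i\ge1}\alpha(ir)\lesssim\eta^2+\eta^4.$$
Letting $\eta\to0$ completes the proof. $\square$

### 5.4 Proof of Theorem 3.1

Let $v=k/n$, $g=\gamma$, $L=\log(v/p)$ and $\delta=(d/k)^{1/2}$. The sequence $(X_t,X_{t+h},Y_t)$ satisfies $(\mathcal M_b)$ with a different constant. We write $\tilde O(z_n)$ for $O_{\mathbb P}(z_nn^{o(1)})$. A term is called *negligible* if it is $O_{\mathbb P}(\sqrt k\,n^{-\varepsilon})$ for some $\varepsilon>0$ depending only on the fixed exponents.

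The second inequality in (2) says that $d\delta^\kappa$ tends to zero like a power of $n$. So does $\delta$, and
$$R_n:=(kd\delta^\kappa)^{1/2}=k\delta^{1+\kappa/2}$$
is negligible. Hence $d=k\delta^2\le R_n$ is negligible too. The bias condition makes $kv^\rho$ negligible, and in particular $v^\rho\le\delta$ for large $n$.

**The estimator as a smooth function.** Let $V_t=\bar F_X(X_t)$ and $W_t=\bar F_Y(Y_t)$, where $\bar F=1-F$. Their laws are Lebesgue measure on $(0,p_0)$. Almost surely, for all $s<p_0$, the inequality $X_t>q(s)$ is equivalent to $V_t<s$, and likewise for $Y$. For $s=(s_1,s_2)\in[v/2,2v]^2$, define

$$\phi_t(s)=\Big(\mathbb 1_{\{V_t<s_1\}},\ \log^+\frac{X_t}{q(s_1)},\ \mathbb 1_{\{W_t<s_2\}},\ \frac{X_{t+h}}{\theta_v}\mathbb 1_{\{W_t<s_2\}}\Big).$$

We denote the components by $\phi^{(i)}(s)$, and omit $s$ when $s=(v,v)$. By $(\mathcal D_X)$ and $(\mathcal D_\theta)$, uniformly in $s$,

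$$\mu(s):=\mathbb E\phi_0(s)/v=\big(s_1/v,\ \gamma s_1/v,\ s_2/v,\ (s_2/v)^{1-\gamma}\big)+O(v^\rho).$$

Let $\hat s_1$ and $\hat s_2$ be the $(k+1)$th smallest of the $V_t$ and of the $W_t$. Set

$$G(x)=\frac{x_2}{x_1}(L+\log x_3)+\log\frac{x_4}{x_3},\qquad\hat x=\frac1k\sum_{t\le n}\phi_t(\hat s)=\mu(\hat s)+\frac{S(\phi(\hat s))}k.$$

Here and below, the centering is done at fixed $s$, and $\hat s$ is substituted afterwards. Then

$$\log(\hat\theta_p/\theta_v)=G(\hat x),\qquad G(\mu(s))=\log(\theta_p/\theta_v)+O\{(1+L)v^\rho\},\tag{14}$$

the second relation being uniform in $s$. Near $x^0=(1,\gamma,1,1)$, the first and second derivatives of $G$ are $O(1+L)$.

**Random thresholds.** By Lemma 5.1, the number of $V_t$ or of $W_t$ below $v(1\pm\delta\log n)$ has variance $\lesssim k^2\delta^2$. So, with probability tending to one, $\hat s_1$ and $\hat s_2$ lie in
$$J=[v(1-\delta\log n),\ v(1+\delta\log n)].$$

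For $i=1,3,4$, the difference $\phi^{(i)}(s)-\phi^{(i)}$ has the form $\pm H\mathbb 1_{\{V\in J'\}}$ or $\pm H\mathbb 1_{\{W\in J'\}}$. Here $J'$ is the interval between $v$ and $s_1$ or $s_2$, and $H_t$ is $1$ or $X_{t+h}/\theta_v$. For the remaining component,

$$\phi_t^{(2)}(s)-\phi_t^{(2)}=\log\frac{q(v)}{q(s_1)}\,\phi_t^{(1)}(s)\pm\log\frac{X_t}{q(v)}\,\mathbb 1_{\{V_t\in J'\}}.\tag{15}$$

When $s_1\in J$, the first logarithm is $O(\delta\log n)$, and the second is bounded on $\{V_t\in J\}$.

In each case Lemma 5.1 gives $\Gamma_*\lesssim kd(\delta\log n)^\kappa$. Lemmas 5.1 and 5.2 therefore yield

$$|\phi^{(i)}|_n=O_{\mathbb P}(k\delta),\qquad|\phi^{(i)}(\hat s)-\phi^{(i)}|_n=\tilde O(R_n),\qquad i=1,\dots,4.\tag{16}$$

In particular, $\hat x$ and $\mu(\hat s)$ are both $x^0+\tilde O(\delta)$. Taylor's formula and (14) give

$$k\log(\hat\theta_p/\theta_p)=\nabla G(x^0)\cdot S(\phi(\hat s))+\tilde O(d+kv^\rho).\tag{17}$$

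For later use, note that (17) needs only $\kappa>0$ and $v^\rho\le\delta\le n^{-\varepsilon}$ for some $\varepsilon>0$.

**The linear term.** By (16) and (17), $k\log(\hat\theta_p/\theta_p)-S(\psi)$ is negligible, where

$$\psi=\nabla G(x^0)\cdot\phi=L(\phi^{(2)}-\gamma\phi^{(1)})+(\phi^{(4)}-\phi^{(3)})+\gamma\phi^{(3)}.\tag{18}$$

This sequence satisfies (3) with $2v$ in place of $v$ and with $\Lambda=C(1+L)$. The first two terms in (18) have mean $o(v)$, so $\mathbb E\psi_0\sim\gamma v$. Theorem 2.1 and Lemma 5.1 give the stated bounds on $\sigma_n:=\sigma(\psi)$.

Condition (2) reads $a/(1-a)>(2+\kappa)/(b\kappa)$, which implies (5). So Theorem 2.2 applies to $\psi$, and
$$k\log(\hat\theta_p/\theta_p)/\sigma_n\rightsquigarrow\mathcal N(0,1).$$

**The standard error.** For a sequence $f$ with sample mean $\bar f$, let $e_j(f)=\sum_{t\in I_j}(f_t-\bar f)$ and $[f]^2=\sum_je_j(f)^2$. The vectors $(e_j(f))_j$ and $(S_j(f))_j$ are at Euclidean distance at most $(r/n)^{1/2}|S(f)|$. Hence $[f]\le2|f|_n$, and Theorem 2.2 gives $[\psi]/\sigma_n\to1$ and $\max_j|e_j(\psi)|/\sigma_n\to0$ in probability.

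Differentiation shows that $k\hat\psi_t=\nabla G(\hat x)\cdot\phi_t(\hat s)$. By (16),
$$[k\hat\psi-\psi]=\tilde O(\delta\cdot k\delta+R_n),$$
which is negligible. As $\widehat{\rm se}=[\hat\psi]$, we conclude that

$$k\,\widehat{\rm se}/\sigma_n\xrightarrow{\mathbb P}1,\qquad\max_j|e_j(\hat\psi)|/\widehat{\rm se}\xrightarrow{\mathbb P}0.\tag{19}$$

**The bootstrap.** We have $\log(\hat\theta_p^*/\theta_v)=G(x^*)$, where
$$x^*=\hat x+\frac n{n^*k}\sum_j\xi_je_j(\phi(\hat s)).$$
Under the joint law of the data and the multipliers, $n^*/n\to1$ in probability and $x^*-\hat x=\tilde O(\delta)$. Thus

$$\log(\hat\theta^*_p/\hat\theta_p)=\frac n{n^*}\sum_j\xi_je_j(\hat\psi)+\tilde O(\delta^2).\tag{20}$$

The remainder is $o_{\mathbb P}(\widehat{\rm se})$ under the joint law, and hence also conditionally, in probability. By (19), the conditional Lindeberg condition holds in probability for $\sum_j\xi_je_j(\hat\psi)/\widehat{\rm se}$, which has conditional variance one. This proves the bootstrap assertion. $\square$

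### 5.5 Proof of Theorem 3.2

Choose $g>0$ so small that $b>b^*(a,g)$ and (4) still holds. By $(\mathcal D_X)$, $\mathbb P(\phi^{(2)}_0>x)\lesssim ve^{-x/\gamma}$. So $\phi^{(1)}$ and $\phi^{(2)}$ satisfy (3) for this $g$.

Use only these two components in Section 5.4, with $G(x)=(x_2/x_1)(L+\log x_1)$. In place of (14) we have
$$\log\hat q_p=\log q(\hat s_1)+G(\hat x),\qquad\log q(s_1)+G(\mu(s))=\log q(p)+O\{(1+L)v^\rho\}.$$
The linear term is $\psi=L(\phi^{(2)}-\gamma\phi^{(1)})+\gamma\phi^{(1)}$, and again $\mathbb E\psi_0\sim\gamma v$. The rest of the proof is unchanged. $\square$

### 5.6 Proof of Theorem 3.3

Take $g=1/4$, and fix $b>b^*(a,g)$ so large that (4) holds. Apply Section 5.4 with $G(x)=x_2/x_1$ and $\psi=\phi^{(2)}-\gamma\phi^{(1)}$. For any sequence $k\in[K,2K]$, both $k(\hat\gamma-\gamma)-S(\psi)$ and $[k\hat\psi-\psi]$ are negligible.

Let $H_t(s)=\{\log(s/V_t)-1\}\mathbb 1_{\{V_t<s\}}$. By $(\mathcal D_X)$, $|\psi_t-\gamma H_t(v)|\lesssim v^\rho\mathbb 1_{\{V_t<v\}}$, so $\sigma(\psi-\gamma H(v))$ is negligible by Lemma 5.1. Let $\mathcal K_n$ be the set of integers $k\in[K,2K]$ such that
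$$\sigma^2(H(k/n))\ge Kn^{-2\varepsilon}.$$
If $\varepsilon\in(0,a/2)$ is small enough, Theorem 2.2 applies along every sequence $k\in\mathcal K_n$, and the negligible terms are $o_{\mathbb P}(\sigma(\psi))$. This gives the normal limit.

It remains to count the other values of $k$. Keep $\varepsilon$ fixed, and now take $b$ so large that $d=(n/K)^{1/b}\le n^\varepsilon$. For $s<s'=se^x$ in $[K/n,2K/n]$,

$$H_t(s')-H_t(s)=x\mathbb 1_{\{V_t<s\}}+f_t,\qquad f_t=\{\log(s'/V_t)-1\}\mathbb 1_{\{s\le V_t<s'\}}.$$

Here $|f_t|\le1$, $\mathbb P(f_0\ne0)\le2xs$ and $\mathbb Ef_0=-xs$. By Theorem 2.1, $\sigma(f)\ge\sqrt{Kx}/2$ for large $n$. By Lemma 5.1, $\sigma(\mathbb 1_{\{V<s\}})\lesssim\sqrt{Kd}$. So there is $c_1>0$ such that

$$\sigma(H(s))+\sigma(H(s'))\ge\sqrt{Kx}/4\qquad\text{whenever }x\le c_1/d.$$

Consequently, if $k<k'$ are both outside $\mathcal K_n$ and $\log(k'/k)\le c_1/d$, then $\log(k'/k)\le64n^{-2\varepsilon}$. Cover $[K,2K]$ by $O(d)$ intervals of logarithmic length at most $c_1/d$. Each contains $O(Kn^{-2\varepsilon}+1)$ integers outside $\mathcal K_n$, so there are $O(Kn^{-\varepsilon})$ in total. $\square$

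### 5.7 Proof of Theorem 4.1

The class of series grows as $b$ decreases, so we may take $b$ as close to $b^*(a,\gamma)$ as we wish. We use the notation of Section 5.4 and put $\Omega=d\delta^\kappa$. At $b=b^*(a,\gamma)$, $\Omega=n^{o(1)}$ and $\delta$ is a negative power of $n$. By continuity of the exponents, for $b$ slightly smaller we have $\kappa>0$, condition (5), and

$$\delta\le n^{-\varepsilon},\qquad d\le\sqrt k,\qquad d\delta^{1-1/b}\le1,\qquad\Omega\ge n^\varepsilon\tag{21}$$

for some $\varepsilon>0$ and large $n$. Set
$$y=v\delta/\log n,\qquad D=y^{-1/b},\qquad\eta=\Omega^{1/4}d^{-1/2}.$$
Note that $\eta\to0$.

We build two kinds of long clusters. The first kind moves the threshold, but almost cancels in the linear term. The second lies just beyond the threshold, and enters the estimator only when the threshold moves in one direction.

**The marginal law.** Let $\nu$ be the law of $\omega=(W,\iota)$, where $W$ is uniform on $(0,1)$ and, independently, $\iota=0,1,-1$ with probabilities $1/2,1/4,1/4$. Given a stationary sequence $(\omega_t)$ with marginal law $\nu$, put

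$$Y_t=1/W_t,\qquad X_{t+h}=\begin{cases}W_t^{-\gamma},&\iota_t=0,\\ \iota_t\,\{(W_t-v)\bmod1\}^{-\gamma},&\iota_t\ne0.\end{cases}$$

Then $\mathbb P(|X_0|>x)\le x^{-1/\gamma}$, $q(s)=(4s/3)^{-\gamma}$ for $s<3/4$, and $\theta_s=s^{-\gamma}/\{2(1-\gamma)\}$.

In $S(\psi)$ we may shift the first term of (18) by $h$ time steps. This affects $2h$ summands, which all vanish with probability tending to one. After this shift, $\psi_t$ is a function of $\omega_t$.

On $\{W<v/3,\ \iota=0\}$ we have $\psi>1-\gamma$, and on $\{W<v/3,\ \iota=-1\}$ we have $\psi<\gamma-1$. So some mixture $\nu_1$ of the conditional laws of $\nu$ on these two sets satisfies $\nu_1\psi=\eta$. Moreover, $(v/12)\nu_1\le\nu$. Let $\nu_\pm$ be the conditional laws of $\nu$ on
$$\mathcal B_\pm=\{v+y<W<v+2y,\ \iota=\pm1\},$$
and let $\mathcal B=\mathcal B_+\cup\mathcal B_-$.

**The serial dependence.** Take independent stationary Markov chains $M_t\in\{0,1\}$ and $M'_t\in\{0,1,-1\}$, with
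$$\mathbb P(M_t=1)=v/12,\qquad\mathbb P(M'_t=1)=\mathbb P(M'_t=-1)=y/4.$$
At each step, $M$ is redrawn from its stationary law with probability $1/d$, and otherwise stays unchanged. The same holds for $M'$, with probability $1/D$.

Given the chains, draw the $\omega_t$ independently:

- from $\nu_\pm$ if $M'_t=\pm1$;
- from $\nu_1$ if $(M_t,M_t')=(1,0)$;
- otherwise from the law $\nu_0\le2\nu$ that makes the marginal law equal to $\nu$.

There are no ties. The $\beta$-mixing coefficients of $(\omega_t)$ are $\lesssim ve^{-j/d}+ye^{-j/D}\lesssim j^{-b}$.

For a function $f$ of $\omega$, the conditional mean of $f(\omega_t)$ given the chains is
$$\nu_0f+(\nu_1f-\nu_0f)\mathbb 1_{\{M_t=1,\,M'_t=0\}}+\sum_\pm(\nu_\pm f-\nu_0f)\mathbb 1_{\{M'_t=\pm1\}}.$$
The transition operator of $(M,M')$ is self-adjoint and nonnegative, so each autocovariance is a nonnegative quadratic form. The long-run variances of the indicators above are $O(vd)$ and $O(yD)$, respectively. Also $(\nu_0f)^2\le2\nu(f^2)$, $vd\le1$, and $nyD\le k$ by (21). Therefore

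$$\Gamma(f)\lesssim n\,\nu(f^2)+kd\,(\nu_1f)^2+k\sum_\pm(\nu_\pm f)^2.\tag{22}$$

**Expansion of the estimator.** The function $f=\psi-\eta\phi^{(3)}$ has $\nu_1f=0$ and $\nu(f^2)\lesssim v\log^2n$, and it is $O(\log^2n)$ on $\mathcal B$. By (22),
$$S(\psi)=\eta S(\phi^{(3)})+\tilde O(\sqrt k).$$

Next consider the differences $\phi^{(i)}(\hat s)-\phi^{(i)}$. The first term of (15) contributes $\tilde O(d)$. In $\phi^{(4)}(\hat s)-\phi^{(4)}$, set aside the part on $\mathcal B$. Each remaining term has an envelope that vanishes $\nu_1$-almost surely, is bounded on $\mathcal B$, and has second moment $O(v)$. So (22) gives $\Gamma_*\lesssim k$ in Lemma 5.2, and these terms contribute $\tilde O(\sqrt k)$.

Since the remainders in $(\mathcal D_X)$ and $(\mathcal D_\theta)$ are zero, (17) becomes

$$k\log(\hat\theta_p/\theta_p)=\eta S(\phi^{(3)})+\Xi(\hat s_2)+\tilde O(\sqrt k),\tag{23}$$

where
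$$\Xi(s)=\sum_{t\le n}\frac{X_{t+h}}{\theta_v}\mathbb 1_{\{\omega_t\in\mathcal B,\ W_t<s\}}$$
has mean zero by symmetry.

The lag $j$ autocovariance of $\phi^{(3)}$ is $\gtrsim v(1-1/d)^j$, so $\sigma(\phi^{(3)})\asymp\sqrt{kd}=k\delta$. That of the summands of $\Xi(1)$ is $\gtrsim(v/y)^{2\gamma}y(1-1/D)^j$. Their value of $\sigma^2$ is therefore
$$\gtrsim nyD(v/y)^{2\gamma}=k\Omega(\log n)^{-\kappa}.$$
Theorem 2.2, with $c$ close to 1, applies to both sums. Hence $\eta S(\phi^{(3)})$ has exact order $\sqrt k\,\Omega^{1/4}$ in probability. It dominates the remainder in (23), and it is dominated by $\Xi(1)$.

**The sign of the error.** Each statement in the next two cases holds outside an event of vanishing probability.

If $S(\phi^{(3)})>0$, at least $k+1$ of the $W_t$ are below $v$. Then $\hat s_2<v$ and $\Xi(\hat s_2)=0$, so (23) is positive.

If $S(\phi^{(3)})<0$, the deficit has exact order $k\delta$, whereas only $O_{\mathbb P}(k\delta/\log n)$ of the $W_t$ lie in $[v,v+2y]$. Then $\hat s_2>v+2y$, so (23) has the sign of $\Xi(1)$.

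Each case has limiting probability $1/2$. Finally, reverse the sign of $M'_t$ and of $\iota_t$ at all times with $M_t'\ne0$. This preserves the joint law and every $W_t$, and changes $\Xi(1)$ into $-\Xi(1)$. Thus $\mathbb P(\hat\theta_p>\theta_p)\to1/2+1/4$. $\square$

### 5.8 Proof of Theorem 4.2

We use the following result of Wang and Wang (2011). If a law on $[0,T]$ has a monotone density and its mean lies in $[T/m,\,T-T/m]$, then there are $m$ random variables with this law whose sum is constant.

For an integer $T\ge2$, the standard exponential law conditioned on $[0,T]$ has mean $1-T/(e^T-1)\in[1/2,1]$. So we may take $m=2T$. To remove ties, partition $[0,T]$ into cells of length at most $e^{-T}$, and redraw each variable independently from the conditional law on its cell. The marginal laws are unchanged, and the sum is $2T+O(T^2e^{-T})$. We call the result a *balanced vector*.

**Construction.** Choose sample sizes $n_i$ such that $u_i=\log(n_i/\lfloor n_i^a\rfloor)$ satisfies $u_{i+1}\ge2u_i$, with $u_1$ large. Let $T_i=\lceil u_i^{1/3}\rceil$.

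To form a word of type $i$, take $T_i$ independent balanced vectors with $T=T_i$, and add $u_i$ to every coordinate. This gives $2T_i^2$ high letters. After each of them, insert $T_i-1$ independent low letters, drawn from the exponential law conditioned on $[0,1]$. The word has length $2T_i^3$.

Concatenate i.i.d. words, and let $(E_t)$ be the stationary version of the resulting sequence. Choose the probabilities of the types so that words of type $i$ start at the rate
$$\lambda_i=\frac{e^{-u_i}(1-e^{-T_i})}{2T_i^2}$$
per unit of time, and so that all other words have one letter. The high letters of type $i$ then carry exactly the standard exponential measure on $(u_i,u_i+T_i]$. For large $u_1$, the low letters carry total mass less than $1-e^{-1}$. Give the remaining exponential mass to the one-letter words. Then $E_t$ is standard exponential, and we put $X_{t+h}=Y_t=e^{\gamma E_t}$.

The word length is aperiodic, and it has an exponential moment because $T_i^3\lesssim u_i$. The Markov chain formed by the current word and the position in it is therefore geometrically ergodic (Meyn and Tweedie, 2009, Theorem 15.0.1). Hence it is geometrically $\beta$-mixing (Bradley, 2005, Theorem 3.7).

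For fixed $j$ and large $x$, two letters above $x$ at distance $j$ belong to different words. So $\mathbb P(E_j>x\mid E_0>x)$ is at most $j$ times the probability that a word contains a letter above $x$, and this tends to zero.

**Variances.** Take $n=n_i$, and write $u=u_i$, $T=T_i$ and $v=e^{-u}$. By the regenerative structure, the long-run variance of a centered function $f(E_t)$ is a sum over the kinds of words. Each kind contributes its rate times the second moment of the sum of $f$ over one word.

Up to a time shift, $\phi^{(2)}-\gamma\phi^{(1)}$ and $\phi^{(4)}-\phi^{(3)}$ are the centered functions

$$f_1(E)=\gamma(E-u-1)\mathbb 1_{\{E>u\}},\qquad f_2(E)=\{(1-\gamma)e^{\gamma(E-u)}-1\}\mathbb 1_{\{E>u\}}.$$

Words of type less than $i$ contribute nothing. The length of a word of type greater than $i$ is at most a constant times any of its high letters. By the Cauchy–Schwarz inequality, these words and the one-letter words together contribute at most
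$$\mathbb E\big[f^2(E_0)\mathbb 1_{\{E_0>u+T\}}\big]+C\,\mathbb E\big[E_0f^2(E_0)\mathbb 1_{\{E_0>2u\}}\big].$$
This is $O(vT^2e^{-T})$ for $f=f_1$ and $O(v)$ for $f=f_2$.

Over a word of type $i$, the sum of $f_1$ is $O(T^3e^{-T})$. The sum of $f_2$ consists of $T$ independent terms, each with variance $O(T^2)$ and mean $O(Te^{-(1-\gamma)T})$, so its second moment is $O(T^3)$. The sum of $\phi^{(3)}-v$ equals $2T^2-2T^3v\ge T^2$. Since $\lambda_i\asymp v/T^2$, we obtain

$$\sigma^2(f_1)\lesssim kT^2e^{-T},\qquad\sigma^2(f_2)\lesssim kT,\qquad\sigma^2(\phi^{(3)})\gtrsim kT^2.$$

Let $\psi^\circ=\psi-\gamma\phi^{(3)}$. As $L=\log k\lesssim T^3$, formula (18) gives

$$\sigma(\psi^\circ)\lesssim\sqrt{kT},\qquad\sigma(\psi)\gtrsim T\sqrt k.\tag{24}$$

**Conclusion.** The arguments of Section 5.4 apply with $b$ and $\rho$ as large as we like. By (9), $\operatorname{Var}S(f_1)=o(k)$. The linearization of $\hat\gamma$ in Section 5.6 then proves (i).

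For (ii), note that $\log\hat\theta_p^\circ=\log\hat\theta_p^*-\hat\gamma^*\log(x_3^*/\hat x_3)$. So (20) holds for $\hat\theta_p^\circ$, with $\hat\psi$ replaced by
$$\hat\psi^\circ_t=\hat\psi_t-\hat\gamma\,\mathbb 1_{\{Y_t>Y_{(n-k)}\}}/N_Y.$$
By (16), $[k\hat\psi^\circ-\psi^\circ]$ is negligible. By (9) and (24), $\mathbb E|\psi^\circ|_n^2\lesssim kT$. Therefore $\log(\hat\theta_p^\circ/\hat\theta_p)=O_{\mathbb P}(\sqrt{T/k})$, and the same bound holds for its conditional quantiles at fixed levels.

The interval covers $\theta_p$ only if $\log(\hat\theta_p/\theta_p)$ lies between two such quantiles. But $\log(\hat\theta_p/\theta_p)$ is asymptotically normal with standard deviation $\sigma(\psi)/k\gtrsim T/\sqrt k$. Since $T=T_i\to\infty$, the coverage tends to zero along $(n_i)$. $\square$

## References

[1] Acharya, V.V., Pedersen, L.H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk, *The Review of Financial Studies*, 30, 2–47.

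[2] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probability Surveys*, 2, 107–144.

[3] Cai, J.J., Einmahl, J.H.J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme, *Journal of the Royal Statistical Society Series B*, 77, 417–442.

[4] Davison, A.C., Padoan, S.A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series, *Journal of Business & Economic Statistics*, 41, 876–889.

[5] Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance, *Bernoulli*, 9, 617–657.

[6] Drees, H. (2015). Bootstrapping empirical processes of cluster functionals with application to extremograms, arXiv:1511.00420.

[7] Drees, H. and Rootzén, H. (2010). Limit theorems for empirical processes of cluster functionals, *The Annals of Statistics*, 38, 2145–2186.

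[8] Goegebeur, Y., Guillou, A. and Qin, J. (2025). Marginal expected shortfall risk measure for time series, preprint hal-04630073v4.

[9] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution, *The Annals of Statistics*, 3, 1163–1174.

[10] Hill, J.B. (2010). On tail index estimation for dependent, heterogeneous data, *Econometric Theory*, 26, 1398–1436.

[11] Hsing, T. (1991). On tail index estimation using dependent data, *The Annals of Statistics*, 19, 1547–1569.

[12] Janson, S. (2021). A central limit theorem for $m$-dependent variables, arXiv:2108.12263.

[13] Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences, *Stochastic Processes and their Applications*, 121, 109–134.

[14] Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains, *Stochastic Processes and their Applications*, 129, 4209–4238.

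[15] Meyn, S. and Tweedie, R.L. (2009). *Markov chains and stochastic stability*, second edition, Cambridge University Press.

[16] Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*, Springer.

[17] Rootzén, H., Leadbetter, M.R. and de Haan, L. (1998). On the distribution of tail array sums for strongly mixing stationary sequences, *The Annals of Applied Probability*, 8, 868–885.

[18] Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities, *Journal of Multivariate Analysis*, 102, 1344–1360.

[19] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association*, 73, 812–815.
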